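# Quantile Regression with Interactive Fixed Effects under Arbitrary Weak Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study panel quantile regression with interactive fixed effects without assuming independence, mixing or concentration of the errors. Let $\kappa$ be the largest normalized spectral norm, over quantile levels, of the centered matrix recording which outcomes fall below their quantiles. We prove that the nuclear norm penalized estimator has error at most a constant times $\kappa\log(1/\kappa)$ whenever $\kappa$ is small. The bound is deterministic and uniform in the level, and the penalty can be chosen without knowing $\kappa$. A minimax lower bound shows that this rate, including the logarithm, is exact. We also estimate integrals of the slope over quantile ranges with a remainder of second order in such spectral norms. In balanced panels with short-range dependence this gives the rate $1/\sqrt{NT}$, with no condition on factor strength or density smoothness.

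## 1. Introduction

Factor models are useful partly because they tolerate dependence in what they leave unexplained. For means, this tolerance is measured by one number. If $Y=L_0+E$ and $L_0$ has rank at most $r$, principal components satisfy $\|\hat L-L_0\|_F\le\sqrt{8r}\,\|E\|$, whatever the law of $E$. Spectral conditions of this kind underlie the approximate factor model of Chamberlain and Rothschild (1983) and the panel regression theory of Moon and Weidner (2015).

This paper proves the corresponding statement for quantiles. Suppose the $u$-th quantile of $Y_{it}$ is $X_{it}'\beta_0(u)+L_{0,it}(u)$, where the $N\times T$ matrix $L_0(u)$ has low rank. Let $U_{it}$ be the position of $Y_{it}$ in its own distribution. Define the *hit matrices* and, ignoring covariates for now, their size by

$$\Psi(v)=\big(v-\mathbf 1\{U_{it}\le v\}\big)_{i,t},\qquad \kappa=\sup_{v\in[0,1]}\frac{\|\Psi(v)\|}{\sqrt{NT}}.$$

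Feng (2019, Lemma C.1) bounds such a supremum under independence, in order to control the score of the penalized estimator uniformly in the level. That paper uses independence a second time, through symmetrization and contraction, to transfer curvature from the population loss to the sample loss. We show that the second use is unnecessary: the spectral norms at levels near $u$ already force curvature at $u$.

We obtain three results.

1. For every outcome matrix with small $\kappa$, the error is $O(\kappa\log(1/\kappa))$. This covers the penalized estimator, a version with a data-driven penalty, and the rank-constrained estimator.
2. No estimator has a better rate, even for bounded, pairwise independent observations. The price of $r$ factors is also at least $r$, against $\sqrt r$ for means. Quantile factors are therefore strictly harder to estimate than mean factors under a spectral condition.
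3. A correction based on convex programs estimates $\int_{u_1}^{u_2}\beta_0(v)\,dv$ with a second-order remainder.

Ando and Bai (2020), Chen, Dolado and Gonzalo (2021) and Feng (2019) assume independent errors. Belloni, Chen, Madrid Padilla and Wang (2019) and Wang, Su and Zhang (2022) allow mixing over time but keep the units independent. The closest work on dependence in both directions is Liu (2026). It treats the rank-constrained estimator at one level without covariates, assuming that all weighted sums of bounded functions of the errors are sub-Gaussian. Liu gives two reasons why moment conditions on the score are insufficient: uniform control requires exponential tails, and the loss involves thresholds other than the true quantile. Our results show that only the second reason is an obstacle. We recover Liu's rate under Liu's condition, obtain consistency from fourth moments, and obtain nearly the independent-data rate from a cross-sectional eigenvalue bound with mixing over time.

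Two ingredients come from other literatures. Testing a sampling pattern against the entrywise square of a low-rank matrix is an idea from deterministic matrix completion (Heiman, Schechtman and Shraibman, 2014). Here the pattern consists of the observations near the quantile, and its width must adapt to the estimation error. The slope correction combines the weights of Armstrong, Weidner and Zeleneev (2022) with the shortfall identity of Rockafellar and Uryasev (2000). That identity's insensitivity to quantile errors is used in shortfall regression by Barendse (2020), and in panels by Hou, Kong, Wang and Wu (2026).

Section 2 gives the model and the estimators. Section 3 explains the argument, Section 4 states the results, and Section 5 concludes. The Appendix contains the proofs.

### Notation

Put $n=\sqrt{NT}$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are the spectral, Frobenius, nuclear and maximum norms. We write $\sigma_k$ for the $k$-th singular value, $\circ$ for the entrywise product, and $\langle M,M'\rangle=\sum_{i,t}M_{it}M'_{it}$. The covariate matrices are $X_1,\dots,X_p$, with $p$ fixed. Let $X_0$ be the matrix of ones and $X\cdot b=\sum_{j\ge1}b_jX_j$. Finally,

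$$\|M\|_X=n^{-1}\max_{0\le j,k\le p}\|X_j\circ X_k\circ M\|.$$

## 2. The Model and the Estimators

Attach a continuous distribution function $F_{it}$ to each cell and put $U_{it}=F_{it}(Y_{it})$. For each $u$ in a set $\mathcal U\subset(0,1)$, suppose $F_{it}(q_{it}(u))=u$, where

$$q(u)=X\cdot\beta_0(u)+L_0(u).$$

In applications $F_{it}$ is the law of $Y_{it}$ given the covariates and effects, or given the past. The deterministic results do not use this interpretation.

**Assumption 1.** $\|X_j\|_\infty\le1$ for all $j$. For known $r\ge1$ and $\alpha>0$, every $L_0(u)$ has rank at most $r$ and satisfies $\|L_0(u)\|_\infty\le\alpha$.

**Assumption 2.** There are $\underline f,\delta>0$ such that $|F_{it}(q_{it}(u)+s)-u|\ge\underline f|s|$ for all $i,t$, all $u\in\mathcal U$ and all $|s|\le\delta$.

Assumption 2 follows from the local lower bound on the density in Feng (2019).

Let $\rho_u(x)=x(u-\mathbf 1\{x\le0\})$ and $Q_u(\beta,L)=n^{-2}\sum_{i,t}\rho_u(Y_{it}-X_{it}'\beta-L_{it})$. The *penalized estimator* is Feng's, with the penalty rescaled:

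$$(\hat\beta_\lambda,\hat L_\lambda)\in\arg\min_{\beta\in\mathbb R^p,\ \|L\|_\infty\le\alpha}\ Q_u(\beta,L)+\lambda\|L\|_*/n.$$

The *rank-constrained estimator* drops the penalty and imposes $\operatorname{rank}L\le r$.

The right penalty depends on the unknown dependence. We therefore compute the penalized estimator for $\lambda\in\{2,1,\tfrac12,\dots,2^{-\lceil\log_2n\rceil}\}$. The *selected estimator* $(\hat\beta(u),\hat L(u))$ is the candidate minimizing

$$Q_u(\hat\beta_\lambda,\hat L_\lambda)+\mathsf t(\hat L_\lambda)^2,\qquad \mathsf t(L)=n^{-1}\sum_{k>r}\sigma_k(L).\tag{2.1}$$

It requires $O(\log NT)$ convex programs.

## 3. Preview of the Results and Proof Strategy

With covariates, define $\kappa=\sup_{v\in[0,1]}\|\Psi(v)\|_X$. The entries of $\Psi(v)$ are bounded by one, and those of $\Psi(1/2)$ equal $\pm1/2$. Hence $1/(2n)\le\kappa\le1$.

A refinement of $\kappa$ lets us avoid logarithms when more is known. A *grading* consists of nonnegative integers $g_1,\dots,g_N$ and $h_1,\dots,h_T$ with

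$$\sum_i4^{g_i}\le5N,\qquad\sum_t4^{h_t}\le5T.$$

Define

$$\bar\kappa=\sup_{g,h,w}\Big\|\big(\Psi_{it}(w(g_i+h_t))\big)_{i,t}\Big\|_X,$$

where $(g,h)$ ranges over gradings and $w$ over functions into $[0,1]$.

**Lemma 1.** $\kappa\le\bar\kappa\le\kappa\log_2(32/\kappa)$.

We will bound the estimation error by a multiple of $\bar\kappa$. Fix $u$. For a candidate $(\beta,L)$, write

$$b=\beta-\beta_0(u),\quad D=L-L_0(u),\quad\Delta=X\cdot b+D,\quad\nu=\|b\|_1+\|D\|_*/n.$$

Duality of the spectral and nuclear norms gives, for every matrix $M$,

$$|\langle M,\Delta\rangle|\le n^2\|M\|_X\,\nu.\tag{3.1}$$

To separate $b$ from $D$ we use the usual restricted strong convexity condition.

**Assumption 3.** For some $c_X\in(0,1]$, the inequality $\|\Delta\|_F\ge c_X(n\|b\|_1+\|D\|_F)$ holds on the cone

$$\mathcal R=\{(b,D):\|D\|_*\le6\sqrt r\,\|D\|_F+n\|b\|_1\}.$$

This is automatic without covariates, and Section 4.3 gives a sufficient condition with them. With $R=36r/c_X^2$, it implies

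$$n\nu\le\sqrt R\,\|\Delta\|_F\quad\text{on }\mathcal R.\tag{3.2}$$

Let $V=Y-q(u)$. By Assumption 2, $U_{it}\le u$ exactly when $V_{it}\le0$. The identity of Knight (1998) therefore reads

$$\rho_u(V_{it}-\Delta_{it})-\rho_u(V_{it})=B_{it}-\Psi_{it}(u)\Delta_{it},\qquad
B_{it}=\begin{cases}(\Delta_{it}-V_{it})_+,&V_{it}>0,\\(V_{it}-\Delta_{it})_+,&V_{it}\le0.\end{cases}\tag{3.3}$$

Put $\mathcal B=n^{-2}\sum_{i,t}B_{it}$. This is a nonnegative convex function of $(b,D)$ that vanishes at zero. We bound it from both sides.

### 3.1 Step 1: An upper bound

The first step is standard (Negahban and Wainwright, 2011; Feng, 2019).

**Lemma 2.** Let Assumptions 1 and 2 hold. If $\lambda\ge2\kappa$, the error of the penalized estimator lies in $\mathcal R$ and satisfies $\mathcal B\le2\lambda\nu$. The error of the rank-constrained estimator lies in $\mathcal R$ and satisfies $\mathcal B\le\kappa\nu$.

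### 3.2 Step 2: Curvature without probability

The second step replaces the empirical process argument.

**Lemma 3.** Let Assumptions 1–3 hold, and put $\tau=\min\{1/(800R),\ \delta/(60\alpha\sqrt R)\}$. Every $(b,D)\in\mathcal R$ with $\|\Delta\|_\infty\le3\alpha$ satisfies

$$\mathcal B\ \ge\ \frac{\underline f\tau}{2}\,\frac{\|\Delta\|_F^2}{n^2}-5\bar\kappa\nu.$$

A cell with $U_{it}$ just above $u$ contributes about $(\Delta_{it})_+$ to the sum defining $\mathcal B$. The indicator matrix of these cells, once centered, is a difference of two hit matrices. Duality cannot be applied directly, because $\Delta_+$ may have a much larger nuclear norm than $\Delta$.

We instead find a rank-one envelope $m_{it}\ge|\Delta_{it}|$ and use

$$(\Delta_{it})_+\ge\tfrac12\big(\Delta_{it}+\Delta_{it}^2/m_{it}\big).$$

The right side obeys the same bound (3.1) as $\Delta$. Taking windows of width proportional to $m_{it}$ then cancels the denominator and leaves $\|\Delta\|_F^2$.

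## 4. Main Results and Their Consequences

**Theorem 1.** Let Assumptions 1–3 hold. There are $c,C>0$, depending only on $(r,\alpha,\underline f,\delta,c_X)$, with the following property. Take either

- the penalized estimator with $\lambda\ge2\kappa$, and put $\gamma=\lambda\vee\bar\kappa$; or
- the selected or the rank-constrained estimator, and put $\gamma=\bar\kappa$.

For every real matrix $Y$ with $\gamma\le c$, the estimator satisfies

$$\sup_{u\in\mathcal U}\left\{\|\hat\beta(u)-\beta_0(u)\|_1+\frac{\|\hat L(u)-L_0(u)\|_*}{\sqrt{NT}}\right\}\le C\gamma,$$

and $\mathcal B\le C\gamma^2$ at every $u\in\mathcal U$. In the second case, $\gamma\le\kappa\log_2(32/\kappa)$.

The Frobenius error obeys the same bound. The theorem also gives uniqueness of the factor structure. If two families $(F_{it})$ describe the same data and both have small $\kappa$, their parameters are close, because both are close to the selected estimator.

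### 4.1 On the Dependence That Is Allowed

Except in (ii)(a) below, we condition on the covariates and effects, so that $X$ and the $F_{it}$ are fixed and each $U_{it}$ is uniform. The constant $K\ge1$ may depend on $N$ and $T$.

**Proposition 1.** As $N,T\to\infty$, the following hold.

(i) *Fourth moments.* We have $\kappa=O_p(\theta^{1/5})$, where

$$\theta=\sup_v\ n^{-4}\sum_{i,j,t,s}\big|\mathbb E\,\Psi_{it}(v)\Psi_{is}(v)\Psi_{jt}(v)\Psi_{js}(v)\big|.$$

(ii) *Bounded eigenvalues.* We have $\bar\kappa=O_p\big(\sqrt{K/N+1/T}\,\log^{5/2}NT\big)$ in either of two cases.

- (a) There is a filtration $(\mathcal F_t)$ to which the columns $U_{\cdot t}$ are adapted and for which the covariates are predictable. Each $U_{it}$ is uniform given $\mathcal F_{t-1}$, and $\|\operatorname{Var}(\Psi_{\cdot t}(v)\mid\mathcal F_{t-1})\|\le K$ for all $t,v$.
- (b) $\|\operatorname{Var}\Psi_{\cdot t}(v)\|\le K$ for all $t,v$, and the $\beta$-mixing coefficient of $(U_{\cdot t})_t$ at lag $k$ is at most $(NT)^{C}e^{-ck}$ for fixed $c,C>0$.

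(iii) *Concentration* (Liu, 2026). Suppose that, for all measurable $\phi_{it}$ with oscillation at most $c_{it}$ and all $x>0$,

$$\mathbb P\Big(\Big|\sum_{i,t}[\phi_{it}(U_{it})-\mathbb E\phi_{it}(U_{it})]\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{K\sum c_{it}^2}\Big).$$

Then $\bar\kappa=O_p\big(\sqrt{K/(N\wedge T)}\big)$.

Part (i) is the four-cycle criterion for quasirandomness (Chung, Graham and Wilson, 1989). Four-wise independence gives $\theta\le1/N+1/T$ and so suffices for consistency. Case (ii)(a) allows bounded lagged outcomes as covariates. Part (iii) extends Liu's rate to a convex estimator with covariates, uniformly in the level.

**Example 1 (Rare common crashes).** Let $N=T$ and let the periods be independent. In each period the $U_{it}$ all equal one uniform variable with probability $1/N$, and are independent otherwise. Then (ii) holds with $K=1$, so the error is $N^{-1/2}$ up to logarithms. Applying the inequality in (iii) to one column of $\Psi(1/2)$ shows that it requires $K\ge N/(4\log2N)$. The rate obtained from concentration is thus no better than $(\log N)^{-1/2}$.

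**Example 2 (Contamination).** Let an adversary inspect the data and overwrite at most a fraction $\epsilon$ of every row and column of $Y$. The indicator matrix of the altered cells has spectral norm at most $\epsilon n$. Hence $\bar\kappa$ increases by at most $\epsilon$.

### 4.2 On the Rate of $\hat L(u)$ and the Number of Factors

Consider the median without covariates. Let $\mathcal P(r,\eta)$ be the class of laws of $Y$, with marginals $F_{it}$, such that:

- the $Y_{it}$ are pairwise independent and supported on $[-1/2,1/2]$, with densities between $2/3$ and $2$;
- the matrix $L_0$ of medians has rank at most $r$ and $\|L_0\|_\infty\le1/8$;
- $\mathbb P(\kappa\le\eta)\ge1-1/(NT)$.

Assumptions 1–3 hold throughout this class with $\mathcal U=\{1/2\}$.

**Theorem 2.** There are absolute constants $c,C>0$ such that, whenever $C(N\wedge T)^{-1/2}\le\eta\le1/(4r)$,

$$\inf_{\tilde L}\ \sup_{\mathbb P\in\mathcal P(r,\eta)}\mathbb P\left(\frac{\|\tilde L-L_0\|_F}{\sqrt{NT}}\ge c\,r\eta\log\frac1{r\eta}\right)\ge\frac14.$$

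The infimum is over all estimators.

For fixed $r$ and small $\eta$, Theorems 1 and 2 identify the minimax rate as $\eta\log(1/\eta)$. The selected estimator attains it without knowing $\eta$. Uniformly consistent estimation over these classes is possible exactly when $\eta\to0$. The logarithm remains even at $\eta\asymp(N\wedge T)^{-1/2}$, the order of $\kappa$ for independent data.

**Corollary 1.** Let Assumptions 1–3 hold with fixed constants. Suppose $c_{NT}\to0$, $\bar\kappa=o_p(c_{NT})$, and every nonzero singular value of every $L_0(u)$ exceeds $2nc_{NT}$. With probability tending to one,

$$\#\{k:\sigma_k(\hat L(u))>nc_{NT}\}=\operatorname{rank}L_0(u)\quad\text{for all }u\in\mathcal U.$$

This follows directly from Theorem 1 and Weyl's inequality.

### 4.3 On the Rate for the Slope

Feng (2019) conjectures that unpenalized iterations restore the rate lost to penalization. We take a different route and target integrals of the slope over quantile ranges.

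Let $\mathcal U$ be a compact interval, and let $[v]$ be a point within $1/n$ of $v$ on a finite grid in $\mathcal U$. Fix $j$ and a matrix $A$ satisfying

$$\langle A,X_k\rangle=n^2\,\mathbf 1\{k=j\},\qquad k=1,\dots,p.\tag{4.1}$$

From the selected estimator form $\hat q(u)=X\cdot\hat\beta(u)+\hat L(u)$ and

$$\hat S_{it}(u)=(Y_{it}-\hat q_{it}(u))_++(1-u)\hat q_{it}(u).$$

Define

$$\hat\Theta_j(u_1,u_2)=n^{-2}\Big\langle A,\ \hat S(u_1)-\hat S(u_2)-\int_{u_1}^{u_2}\hat L([v])\,dv\Big\rangle.$$

By Assumption 2, each $q_{it}$ is Lipschitz on $\mathcal U$, with derivative $0\le\dot q_{it}\le1/\underline f$ almost everywhere.

**Theorem 3.** Let Assumptions 1–3 hold and $\bar\kappa\le c$. Put $\kappa_A=\|A\|/n+\sup_v\|A\circ\Psi(v)\|_X$. For all $u_1<u_2$ in $\mathcal U$,

$$\left|\hat\Theta_j(u_1,u_2)-\int_{u_1}^{u_2}\beta_{0,j}(v)\,dv-\frac1{NT}\int_{u_1}^{u_2}\langle A\circ\dot q(v),\Psi(v)\rangle\,dv\right|\le C\bar\kappa\big(\|A\|_\infty\bar\kappa+\kappa_A\big),$$

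where $c$ and $C$ depend on the same quantities as in Theorem 1.

Good weights exist when the covariates have idiosyncratic variation.

**Assumption 4.** $X_k=\Pi_k+\tilde X_k$, where $\|\Pi_k\|_*=O(n)$, $\|\tilde X_k\|_\infty=O(1)$ and $\|\tilde X_k\|=O(\sqrt{N\vee T})$. The smallest eigenvalue of $(n^{-2}\langle\tilde X_k,\tilde X_l\rangle)_{k,l}$ is bounded away from zero.

**Corollary 2.** Let Assumptions 1, 2 and 4 hold with fixed constants. Let $A$ minimize $\|A\|_\infty+\|A\|/\sqrt{N\vee T}$ subject to (4.1). Under Proposition 1(iii) with bounded $K$,

$$\sup_{u_1<u_2}\Big|\hat\Theta_j(u_1,u_2)-\int_{u_1}^{u_2}\beta_{0,j}(v)\,dv\Big|=O_p\Big(\frac1{N\wedge T}\Big).$$

Under Proposition 1(ii)(b) with bounded $K$, the same holds up to logarithmic factors.

When $N\asymp T$, this is the parametric rate $1/\sqrt{NT}$. The factors may be arbitrarily weak, and their number may vary with $u$.

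**Remark.** Suppose also that $\beta_{0,j}$ has $s\ge2$ bounded derivatives. Interpolate $v\mapsto\hat\Theta_j(\min\mathcal U,v)$ by a polynomial at $s+1$ points around $u$ with spacing $a$, and differentiate. Under (iii), the error for $\beta_{0,j}(u)$ is $O_p(a^s+1/(a(N\wedge T)))$. The best spacing gives $(N\wedge T)^{-s/(s+1)}$, against $(N\wedge T)^{-1/2}$ before correction.

## 5. Concluding Remarks

The spectral norm of the hit process plays the role for quantile factors that the spectral norm of the errors plays for mean factors, at the cost of exactly one logarithm.

Three limitations remain. First, we take the covariates to be bounded and fixed in number, whereas Feng (2019) allows slow growth in both respects. Second, the rate is sharp only for fixed $r$. Without covariates, our proof gives a Frobenius bound of order $r^{3/2}\gamma$ for the penalized and rank-constrained estimators, while Theorem 2 is linear in $r$ apart from its logarithm. Third, the remainder in Theorem 3 need not be smaller than the leading term, so we obtain a rate and not a limit distribution.

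## Appendix: Proofs

We use two elementary facts.

**(F1)** If $|M_{it}|\le M'_{it}$ for all $i,t$, then $\|M\|\le\|M'\|$.

**(F2)** If $G_{it}=\xi_i'\zeta_t$ for vectors of length at most one, then $\|G\circ M\|_*\le\|M\|_*$.

For (F2), it suffices to take $M=xy'$. Then $G\circ M$ has entries $(x_i\xi_i)'(y_t\zeta_t)$, so it is a product of two matrices with Frobenius norms at most $\|x\|$ and $\|y\|$.

### A.1 Proofs of the Lemmas in Section 3

**Proof of Lemma 1.** A constant $w$ gives the first inequality.

For the second, fix a grading and an integer $J\ge1$. At most $5N4^{-J}$ rows have $g_i\ge J$. Bounding the spectral norm by the Frobenius norm, these rows contribute at most $\sqrt5\,2^{-J}$ to $\|\cdot\|_X$. The same holds for the columns with $h_t\ge J$.

What remains is a $J\times J$ block matrix. After weighting, each block is a submatrix of some $X_j\circ X_k\circ\Psi(v)$, and so has norm at most $n\kappa$. By Cauchy–Schwarz, the block matrix has norm at most $Jn\kappa$. Thus $\bar\kappa\le J\kappa+2\sqrt5\,2^{-J}$. Take $J=\lceil\log_2(2/\kappa)\rceil$. ∎

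**Proof of Lemma 2.** Write $L_0=L_0(u)$. Optimality, (3.1) and (3.3) give

$$0\le\mathcal B\le\kappa\nu+\lambda\big(\|L_0\|_*-\|L_0+D\|_*\big)/n\le2\lambda\nu.$$

Let $D_2$ be obtained from $D$ by projecting off the column and row spaces of $L_0$, and put $D_1=D-D_2$. Then $D_1$ has rank at most $2r$, $\|D_1\|_F\le\|D\|_F$, and

$$\|L_0+D\|_*\ge\|L_0\|_*+\|D_2\|_*-\|D_1\|_*.$$

Since $\kappa\le\lambda/2$, the two displays give $\|D_2\|_*\le3\|D_1\|_*+n\|b\|_1$. Hence $\|D\|_*\le4\sqrt{2r}\|D\|_F+n\|b\|_1$, and the error lies in $\mathcal R$.

For the rank-constrained estimator, $D$ has rank at most $2r$, and optimality gives $\mathcal B\le\kappa\nu$. ∎

**Proof of Lemma 3.** We may assume $\nu>0$.

*The envelope.* Since $\|D/\nu\|_*\le n$, a rescaled singular value decomposition gives

$$D_{it}=\nu\,\xi_i'\zeta_t,\qquad\sum_i\|\xi_i\|^2\le N,\qquad\sum_t\|\zeta_t\|^2\le T.$$

Let $g_i$ and $h_t$ be the smallest nonnegative integers with $2^{g_i}\ge\|\xi_i\|$ and $2^{h_t}\ge\|\zeta_t\|$. They form a grading, because $4^{g_i}\le1+4\|\xi_i\|^2$ and likewise for $h_t$.

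Put $m_{it}=2\nu\,2^{g_i+h_t}$. Then $|\Delta_{it}|\le m_{it}$. The matrix $m$ has rank one, and by (3.2),

$$\|m\|_*=\|m\|_F\le10n\nu\le10\sqrt R\,\|\Delta\|_F.\tag{A.1}$$

Let $\Omega_{it}=\Delta_{it}^2/m_{it}$. We claim that, for every $M$,

$$|\langle M,\Omega\rangle|\le n^2\|M\|_X\,\nu.\tag{A.2}$$

Write $\Delta=\sum_{j=0}^pX_j\circ D^{(j)}$, with $D^{(0)}=D$ and $D^{(j)}=b_jX_0$ for $j\ge1$. Then $\sum_j\|D^{(j)}\|_*=n\nu$ and, with entrywise division,

$$\langle M,\Omega\rangle=\sum_{j,k}\big\langle X_j\circ X_k\circ M,\ D^{(j)}\circ(D^{(k)}/m)\big\rangle.$$

By (F2), entrywise multiplication by $D^{(0)}/m$ multiplies the nuclear norm by at most $1/2$. For $k\ge1$ the corresponding factor is at most $|b_k|/(2\nu)$. These factors sum to at most one, so duality proves (A.2).

*The windows.* Call a cell *light* if $\tau m_{it}<\delta$. Put $z_{it}=\underline f\tau m_{it}$ on light cells and $z_{it}=0$ elsewhere. Assumption 2 ensures $u\pm z_{it}\in[0,1]$. Define

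$$I^+_{it}=\mathbf 1\{u<U_{it}\le u+z_{it}\},\qquad I^-_{it}=\mathbf 1\{u-z_{it}<U_{it}\le u\}.$$

By Assumption 2, $I^+_{it}=1$ implies $0<V_{it}\le\tau m_{it}$, and $I^-_{it}=1$ implies $-\tau m_{it}\le V_{it}\le0$. Also $(\pm\Delta_{it})_+\ge(\Omega_{it}\pm\Delta_{it})/2$. Hence, in every cell,

$$B_{it}\ge\sum_{\pm}I^\pm_{it}\Big(\frac{\Omega_{it}\pm\Delta_{it}}2-\tau m_{it}\Big).\tag{A.3}$$

Now $I^\pm=z+E^\pm$, where $E^\pm_{it}=\pm[\Psi_{it}(u)-\Psi_{it}(u\pm z_{it})]$. Since $z_{it}$ depends only on $g_i+h_t$, we have $\|E^\pm\|_X\le2\bar\kappa$. Sum (A.3) over the cells, and bound the terms involving $E^\pm$ by (3.1), (A.1) and (A.2). This gives

$$\mathcal B\ge\frac{\underline f\tau}{n^2}\sum_{\text{light}}\big(\Delta_{it}^2-2\tau m_{it}^2\big)-4(1+10\tau)\bar\kappa\nu.$$

At most $\tau^2\|m\|_F^2/\delta^2$ cells are not light. By (A.1) and $\|\Delta\|_\infty\le3\alpha$, they carry at most a fraction $900R\alpha^2\tau^2/\delta^2\le1/4$ of $\|\Delta\|_F^2$. Also

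$$2\tau\|m\|_F^2\le200R\tau\|\Delta\|_F^2\le\|\Delta\|_F^2/4.$$

Since $40\tau\le1$, the lemma follows. ∎

### A.2 Proof of Theorem 1

Put $C_0=14R/(\underline f\tau)$.

**Claim.** Suppose $(b,D)\in\mathcal R$, $\|D\|_\infty\le2\alpha$ and $\mathcal B\le2\gamma\nu$, where $\bar\kappa\le\gamma<\alpha/C_0$. Then $\nu\le C_0\gamma$.

If $\|b\|_1\le\alpha$, Lemma 3 and (3.2) give

$$\frac{\underline f\tau}2\frac{\|\Delta\|_F^2}{n^2}\le7\gamma\nu\le7\gamma\sqrt R\,\frac{\|\Delta\|_F}n.$$

Thus $\|\Delta\|_F/n\le C_0\gamma/\sqrt R$ and $\nu\le C_0\gamma$. The constant $C_0/\sqrt R$ is of order $r^{3/2}$, as stated in Section 5.

If $\|b\|_1>\alpha$, multiply $(b,D)$ by $\alpha/\|b\|_1$. Convexity of $\mathcal B$ preserves the hypotheses. The first case then gives $\alpha\le C_0\gamma$, a contradiction. This proves the claim.

With Lemma 2, the claim proves the theorem for the penalized and rank-constrained estimators.

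For the selected estimator, assume $4C_0\bar\kappa<\alpha$. The grid contains some $\lambda_*\in[2\kappa,4\kappa]$, whose error satisfies $\nu_*\le4C_0\bar\kappa$. By optimality, its loss exceeds $Q_u(\beta_0,L_0)$ by at most $\lambda_*\nu_*$. Weyl's inequality gives $\mathsf t(\hat L_{\lambda_*})\le\nu_*$. By (2.1), (3.1) and (3.3), the selected estimator therefore satisfies

$$\mathcal B+\mathsf t(\hat L)^2\le\bar\kappa\nu+C_1\bar\kappa^2,\qquad C_1=16C_0+16C_0^2.\tag{A.4}$$

Suppose $\nu>(C_1\vee8)\bar\kappa$. The right side of (A.4) is then at most $2\bar\kappa\nu\le\nu^2/4$. So $\mathcal B\le2\bar\kappa\nu$ and $\mathsf t(\hat L)\le\nu/2$. Since $\sigma_{k+r}(D)\le\sigma_k(\hat L)$,

$$\|D\|_*\le\sqrt{2r}\|D\|_F+n\,\mathsf t(\hat L)\le\sqrt{2r}\|D\|_F+\tfrac12\big(\|D\|_*+n\|b\|_1\big).$$

Hence $(b,D)\in\mathcal R$, and the claim gives $\nu\le C_0\bar\kappa$, a contradiction. Therefore $\nu\le(C_1\vee8)\bar\kappa$, and (A.4) gives $\mathcal B\le C\bar\kappa^2$. No constant depends on $u$. ∎

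### A.3 Proof of Proposition 1

We first reduce to a grid of levels, using the monotonicity argument of Feng (2019). Let $v^-\le v\le v^+$ with $v^+-v^-\le\epsilon$. These levels may vary across cells. Then

$$|\Psi_{it}(v)-\Psi_{it}(v^-)|\le2\epsilon+\Psi_{it}(v^-)-\Psi_{it}(v^+).$$

By (F1), every weight matrix $G$ with $\|G\|_\infty\le1$ satisfies

$$\|G\circ\Psi(v)\|\le\|G\circ\Psi(v^-)\|+\|\Psi(v^-)\|+\|\Psi(v^+)\|+2\epsilon n.\tag{A.5}$$

So $\kappa$ and $\bar\kappa$ are at most three times their versions on a grid of mesh $\epsilon$, plus $2\epsilon$. Below, $G$ is any of the finitely many weights.

(i) For $M=G\circ\Psi(v)$, we have $\mathbb E\|M\|^4\le\mathbb E\operatorname{tr}[(MM')^2]\le n^4\theta$. A grid of mesh $1/k$ gives $\kappa=O_p((k\theta)^{1/4}+1/k)$. Take $k=\lceil\theta^{-1/5}\rceil$.

(ii) We use the matrix Freedman inequality (Tropp, 2011). Let $M_t$ be $N\times T$ martingale differences with $\|M_t\|\le a$. Suppose both $\sum_t\mathbb E_{t-1}M_tM_t'$ and $\sum_t\mathbb E_{t-1}M_t'M_t$ have norm at most $\sigma^2$. Then

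$$\mathbb P\Big(\Big\|\sum_tM_t\Big\|\ge x\Big)\le(N+T)\exp\Big(-\frac{x^2/2}{\sigma^2+ax/3}\Big).$$

In case (a), let $M_t$ keep only column $t$ of $G\circ\Psi(v)$. We may take $a=\sqrt N$ and $\sigma^2=KT+N$. A union bound over a grid of mesh $1/(NT)$ gives $n\kappa=O_p(\sigma\log NT)$.

In case (b), split the columns into residue classes modulo $\ell=\lceil C'\log NT\rceil$. By the coupling lemma of Berbee (1979), each class can be coupled to independent columns with the same marginal laws. The failure probability is at most the class size times the mixing coefficient at lag $\ell$. For large $C'$, these probabilities sum to $o(1)$. Apply the preceding bound to each class. Concatenating the classes multiplies the bound by at most $\sqrt\ell$.

In both cases Lemma 1 adds one more logarithm.

(iii) Every grading has $\sum_ig_i\le2N$ and $\sum_th_t\le2T$. There are therefore at most $\binom{3N}N\binom{3T}T\le8^{N+T}$ gradings. Since $g_i+h_t=O(\log NT)$, there are $\exp(O(\log^2NT))$ relevant functions $w$ with values on a grid of mesh $1/(NT)$.

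The spectral norm is at most twice the maximum of $|x'My|$ over $1/4$-nets of the two unit spheres, which give at most $9^{N+T}$ pairs. For each choice of grading, $w$, $x$ and $y$, this bilinear form is a centered sum with $\sum c_{it}^2\le\sum x_i^2y_t^2=1$. A union bound over the $e^{O(N+T)}$ choices gives $n\bar\kappa=O_p(\sqrt{K(N+T)})$. ∎

### A.4 Proof of Theorem 2

We construct one random data set that has two distant, equally valid median matrices. Decreasing $r$ by a factor of at most two, assume it is a power of two. Let $H$ be an $r\times r$ Hadamard matrix, so its entries are $\pm1$ and $\|H\|=\sqrt r$.

*The two matrices.* Put $\epsilon=r\eta/6$, $M=\lfloor N/r^2\rfloor$ and $M'=\lfloor T/r^2\rfloor$. For $C\ge2$, the conditions on $\eta$ give

$$r^2M\ge N/2,\qquad r^2M'\ge T/2,\qquad 1/(M\wedge M')\le r\eta.$$

Label $r^2M$ rows as $i=(a,k,l)$, where $a\le M$ and $k,l\le r$. Label $r^2M'$ columns as $t=(a',k',l')$ in the same way. All other cells are independent and uniform on $[-1/2,1/2]$, and the matrices below vanish there. Define

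$$m_{it}=\mu_{aa'}=\frac{\epsilon}{8\sqrt{(\epsilon+a/M)(\epsilon+a'/M')}}\le\frac18.$$

An integral comparison gives

$$\frac1M\sum_a\frac1{\epsilon+a/M}\ge\log\frac1{2r\eta}\ge\frac12\log\frac1{r\eta},$$

and likewise for $M'$. Hence

$$\|m\|_F\ge\frac{n\epsilon}{32}\log\frac1{r\eta}.\tag{A.6}$$

Draw independent symmetric signs $\xi^0_i,\xi^1_i,\zeta^0_t,\zeta^1_t$, and set

$$L^0_{it}=m_{it}\,\xi^0_i\zeta^0_t\,H_{kk'},\qquad L^1_{it}=m_{it}\,\xi^1_i\zeta^1_t\,H_{ll'}.$$

Both matrices have rank at most $r$. Let $s_{it}$ be the sign of $L^0_{it}L^1_{it}$.

*The data.* Let $\varphi(x)$ equal $1$ for $|x|\le2$, $-1$ for $2<|x|\le4$, and $0$ otherwise. Given all the signs, draw independent $Z_{it}$ on $[-1/2,1/2]$ with densities $1+s_{it}\varphi(z/m_{it})$. Put

$$Y_{it}=Z_{it}+L^j_{it}\Big(1-\frac{|Z_{it}|}{2m_{it}}\Big)_+.\tag{A.7}$$

This does not depend on $j\in\{0,1\}$. If $s_{it}=1$, then $L^0_{it}=L^1_{it}$. If $s_{it}=-1$, then $|Z_{it}|>2m_{it}$ almost surely, and the second term vanishes.

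*The marginals.* Fix $j$ and condition only on $(\xi^j,\zeta^j)$. The $s_{it}$ then have mean zero and are uncorrelated across cells. So the $Z_{it}$ are uniform and pairwise independent.

The map in (A.7) is an increasing bijection of $[-1/2,1/2]$, has slopes in $[1/2,3/2]$, and sends zero to $L^j_{it}$. Thus $Y_{it}$ has median $L^j_{it}$ and a density between $2/3$ and $2$. Moreover $U_{it}=Z_{it}+1/2$.

*The hit matrices.* Let $\Phi(x)=\int_{-\infty}^x\varphi$, so that $|\Phi(x)|\le|x|\,\mathbf 1\{|x|\le4\}$. Given all the signs,

$$\mathbb E\,\Psi_{it}(1/2+z)=-s_{it}m_{it}\Phi(z/m_{it}).$$

Up to row and column signs, this matrix is $\Gamma\otimes H\otimes H$, where $\Gamma_{aa'}=\mu_{aa'}\Phi(z/\mu_{aa'})$. It vanishes at $z=0$. Otherwise

$$|\Gamma_{aa'}|\le|z|\,\mathbf 1\{aa'\le J\},\qquad J=\frac{\epsilon^2MM'}{4z^2}.$$

Since $\sum_{a'\le J/a}(a')^{-1/2}\le2\sqrt J\,a^{-1/2}$, and symmetrically in $a$, the Schur test shows that the matrix $(\mathbf 1\{aa'\le J\})$ has norm at most $2\sqrt J$. By (F1), $\|\Gamma\|\le\epsilon\sqrt{MM'}\le\epsilon n/r^2$. The conditional mean of $\Psi(v)$ therefore has norm at most $\epsilon n/r=\eta n/6$ at every level.

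Given the signs, the cells are independent. Hoeffding's inequality and the net argument of A.3 bound the norm of the centered part by $C'\sqrt{N\vee T}$. This holds simultaneously on a grid of mesh $1/(NT)$, with probability at least $1-1/(NT)$. On that event, (A.5) gives

$$\kappa\le\frac\eta2+\frac{3C'}{\sqrt{N\wedge T}}+\frac2{NT}\le\eta$$

when $C$ is large. So the law of $Y$ given $(\xi^j,\zeta^j)$ always belongs to $\mathcal P(r,\eta)$ and has median matrix $L^j$.

*Separation.* We have $\|L^0-L^1\|_F^2=2\sum m_{it}^2(1-s_{it})$, and $\sum m_{it}^2s_{it}$ is symmetrically distributed. Hence $\|L^0-L^1\|_F\ge\sqrt2\,\|m\|_F$ with probability at least $1/2$.

On this event, any $\tilde L(Y)$ is at distance at least $\|m\|_F/\sqrt2$ from $L^0$ or from $L^1$. For one of the two values of $j$, this happens with probability at least $1/4$. That probability is an average over laws in $\mathcal P(r,\eta)$, so (A.6) completes the proof. ∎

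### A.5 Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Let $S(u)$ be $\hat S(u)$ with $q$ in place of $\hat q$. Each entry is Lipschitz in $u$, with derivative $-q_{it}(u)-\dot q_{it}(u)\Psi_{it}(u)$ almost everywhere. Hence

$$S(u_1)-S(u_2)=\int_{u_1}^{u_2}\big[X\cdot\beta_0(v)+L_0(v)+\dot q(v)\circ\Psi(v)\big]dv.$$

By (4.1), the expression to be bounded equals

$$n^{-2}\big\langle A,(\hat S-S)(u_1)-(\hat S-S)(u_2)\big\rangle-n^{-2}\int_{u_1}^{u_2}\big\langle A,\hat L([v])-L_0(v)\big\rangle dv.$$

For the first term, note that $(y-x)_++(1-u)x=\rho_u(y-x)+(1-u)y$. Thus (3.3) gives $(\hat S-S)(u)=B-\Psi(u)\circ\Delta$. Since $B$ is entrywise nonnegative, (3.1) and Theorem 1 yield

$$n^{-2}|\langle A,(\hat S-S)(u)\rangle|\le\|A\|_\infty\mathcal B+\kappa_A\nu\le C\bar\kappa\big(\|A\|_\infty\bar\kappa+\kappa_A\big).$$

For the second term, the difference between the true parameters at $v$ and $[v]$ lies in $\mathcal R$, because its matrix part has rank at most $2r$. By (3.2),

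$$\|L_0(v)-L_0([v])\|_*/n\le\sqrt R/(\underline fn)\le C\kappa.$$

Theorem 1 now gives $\|\hat L([v])-L_0(v)\|_*\le Cn\bar\kappa$. By duality, the second term is at most $C\bar\kappa\|A\|/n$ in absolute value. ∎

**Proof of Corollary 2.** The matrix $\Sigma=(n^{-2}\langle\tilde X_k,X_l\rangle)_{k,l}$ differs from the Gram matrix in Assumption 4 by $O((N\wedge T)^{-1/2})$. It therefore has a bounded inverse for large $N$ and $T$. The weights $\sum_k(\Sigma^{-1})_{jk}\tilde X_k$ satisfy (4.1). So the minimizer has $\|A\|_\infty=O(1)$ and $\|A\|=O(\sqrt{N\vee T})$.

Next we verify Assumption 3. Using such weights for each $j$, the identity $b_j=n^{-2}\langle A,\Delta-D\rangle$ gives

$$n\|b\|_1\le C\|\Delta\|_F+o(1)\|D\|_*.$$

Also $\|D\|_F\le\|\Delta\|_F+n\|b\|_1$, so on $\mathcal R$ we have $\|D\|_*\le C(\|\Delta\|_F+n\|b\|_1)$. These inequalities give Assumption 3 for large $N$ and $T$.

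The proof of Proposition 1 applies to any fixed bounded weights. Under (iii), both $\bar\kappa$ and $\kappa_A$ are therefore $O_p((N\wedge T)^{-1/2})$, and the remainder in Theorem 3 is $O_p(1/(N\wedge T))$.

The leading term is bounded, uniformly in $u_1$ and $u_2$, by

$$n^{-2}\int_{\mathcal U}|\langle A\circ\dot q(v),\Psi(v)\rangle|\,dv.$$

Under (iii), the inner product has mean zero and variance $O(n^2)$, so this bound is $O_p(1/n)$.

Under (ii)(b), each column contributes variance $O(N)$, and mixing makes the covariances beyond lag $C\log NT$ negligible. The variance is then $O(n^2\log NT)$. The bounds on $\bar\kappa$ and $\kappa_A$ also change only by logarithmic factors. ∎
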